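\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Recovering the Factors of a Product Manifold by Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the factors of a product manifold can be recovered from a finite sample in polynomial time. The number of factors is unknown, the factors may be flat or repeated, and their coordinates may be statistically dependent. The method is a linear program whose solutions lie near a cube with one axis per factor. It applies to a broad class of compact metric spaces, and turns squared distances with error $\epsilon$ into squared distances in each of the $r$ factors with error $O(r\epsilon)$. For an $h$-dense sample of a $C^k$ submanifold the error is $O(h^k)$, and we show that this order is optimal.
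\end{abstract}

\section{Introduction}

The goal of this paper is to give a recovery guarantee for product manifold learning \cite{zhang,pfau}. The data lie on a manifold $M$ that is isometric to a product $M_1\times\dots\times M_r$, so that geodesic distances satisfy
\begin{align}\label{eq:product}
d(x,y)^2=\sum_{a=1}^r d_a(x_a,y_a)^2 .
\end{align}
We see the points only through an unknown isometric embedding, and we want to find $r$ and the individual terms of the sum. This is a geometric form of unsupervised disentanglement. Disentanglement is impossible without some restriction on the embedding \cite{locatello}, and isometry is a common choice \cite{pfau,horan}.

When the whole space is known exactly, the question is well understood. The factorization of a compact Riemannian manifold is unique \cite{derham,eschenburg}, this extends to finite dimensional geodesic spaces \cite{foertsch}, and exact Cartesian products of graphs can be factored quickly \cite{feder}. A sample is different. It is not itself a product, typically no two of its points share a coordinate, and its distances are only known approximately.

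Several methods have been proposed for samples. Singer and Coifman \cite{singer} use the separation of variables of the Laplacian to find independent components. Zhang, Moscovich and Singer \cite{zhang} search for graph Laplacian eigenvectors that are pointwise products of two others, and then sort the eigenvectors into two factors. This is sensitive to repeated eigenvalues, which occur whenever two factors are alike. Pfau et al.\ \cite{pfau} look for tangent subspaces that are preserved by parallel transport. On a flat torus every subspace is preserved, whether or not the torus is a product. There are also neural approaches \cite{fumero}, including one that asks only for the support of the data to factor \cite{roth}. To our knowledge, no algorithm has been proved to recover the factors of a general product manifold from a finite sample, at any rate and in any running time.

We give such an algorithm. A factorization lets us build a new point that takes some coordinates from $x$ and the rest from $y$. We allow this new point to be random, and then its defining properties become linear inequalities. The main work is to show that the relaxation has no spurious solutions: each one acts, up to a small error, like taking coordinate $a$ from $x$ with some probability $t_a$. We state the algorithm and its guarantee for metric spaces in Section \ref{sec:bounds}, and analyze the relaxation in Section \ref{sec:conc}. In Section \ref{sec:examples} we apply it to sampled submanifolds, and give examples showing that the accuracy is optimal and the noise tolerance is optimal up to logarithms.

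\section{Recovery Bounds for Product Spaces}\label{sec:bounds}

Let $(M,d)$ be a compact metric space with $0<\diam M\le1$, and put $D=d^2$. Products always carry the metric \eqref{eq:product}. A space with more than one point is \emph{irreducible} if it is not isometric to a product of two such spaces. The letters $c,C$ and the constants in $O(\cdot)$ are absolute unless we say otherwise.

We identify a point with its Dirac mass. Let $V$ be the space of finitely supported signed measures on $M$ with total mass zero. An \emph{edge} is an element $x-y$ of $V$. Let $B$ be the convex hull of the edges, which is the set of differences of finitely supported probability measures. Define
\begin{align*}
\ip{\mu}{\nu}=-\frac12\sum_{x,y}\mu(x)\nu(y)D(x,y),\qquad \|\mu\|=\sup_{f\text{ edge}}\ip{\mu}{f},\qquad \rho(x,y)=\|x-y\|.
\end{align*}
This is the bilinear form of classical multidimensional scaling; see also \cite{berg}. It need not be positive semidefinite, but $\|\cdot\|$ is always a seminorm, and $|\ip\mu\nu|\le\|\mu\|$ for $\nu\in B$. For a linear operator $U$ on $V$ we write $|U|=\sup_{e\text{ edge}}\|Ue\|$.

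\begin{lemma}\label{lem:add}
We have $\ip{x-y}{x-y}=D(x,y)\le\rho(x,y)\le2d(x,y)$, and $\|\mu\|\le(\diam M)^2$ for $\mu\in B$. If $M=M_1\times\dots\times M_r$ and $\mu_a$ denotes the marginal of $\mu$ on $M_a$, then
\begin{align*}
\ip\mu\nu=\sum_a\ip{\mu_a}{\nu_a},\qquad \|\mu\|=\sum_a\|\mu_a\| .
\end{align*}
\end{lemma}
\begin{proof}
The first claims follow from
\begin{align}\label{eq:four}
\ip{x-y}{u-v}=\tfrac12\big(D(x,v)+D(y,u)-D(x,u)-D(y,v)\big)
\end{align}
and $|D(x,u)-D(y,u)|\le2d(x,y)$. The form is additive by \eqref{eq:product}. The seminorm is additive because the marginals of an edge can be chosen independently of one another.
\end{proof}

Our bounds involve two parameters of $M$. First, we call $M$ \emph{$\tau$-thick} if $\rho\ge\tau d$. A closed Riemannian manifold with injectivity radius at least $\tau$ is $\tau$-thick. Indeed, if $d(x,y)\ge\tau$ we use $\rho\ge D$. Otherwise we extend the geodesic from $x$ to $y$ to a minimizing geodesic of length $\tau$, and put its endpoints in \eqref{eq:four}. A finite metric space is thick with $\tau$ its smallest distance. A compact subset of Euclidean space is thick with $\tau$ its smallest width within its affine hull. By Lemma \ref{lem:add}, products and factors of $\tau$-thick spaces are $\tau$-thick, so tori, boxes and products with discrete factors are all covered.

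From now on $M$ is $\tau$-thick. Every factor satisfies $\tau\diam M_a\le(\diam M_a)^2$. Hence $M$ is a finite product of irreducible spaces $M_1,\dots,M_r$, with
\begin{align*}
\diam M_a\ge\tau,\qquad r\le\tau^{-2}.
\end{align*}
We fix such a factorization; it is unique by Lemma \ref{lem:rigid} below. Write $D_a(x,y)=d_a(x_a,y_a)^2$.

The second parameter measures how far the factors are from splitting further. For two metric spaces, let $\dis$ be the infimum, over all correspondences between them, of the supremum of the differences between corresponding squared distances. The \emph{margin} is
\begin{align*}
\gamma=\min\Big\{1,\ \min_a\inf_{Y,Z}\dis(M_a,Y\times Z)\Big\},
\end{align*}
where $Y$ and $Z$ range over totally bounded spaces of diameter at least $\tau/2$. It is always positive. Otherwise some products $Y_j\times Z_j$ would converge to $M_a$ in the Gromov--Hausdorff sense. Their factors would then have convergent subsequences by Gromov's compactness theorem, and the limits would split $M_a$.

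We now describe the relaxation. Fix a base point $o$. A \emph{mixer} assigns to each pair $x,y\in M$ a finitely supported probability measure $p(x,y)$. Its operator is $T\mu=T_p\mu=\sum_x\mu(x)p(x,o)$, which maps $B$ into $B$. The mixer has \emph{slack} $s$ if, for all points $x,y$ and edges $e,f$,
\begin{align}
\|p(x,y)-y-T(x-y)\|&\le s,\tag{M1}\\
|\ip{Te}{f}-\ip{e}{Tf}|&\le s,\tag{M2}\\
\E_{z\sim p(x,y)}\big[\rho(x,z)+\rho(z,y)\big]&\le\rho(x,y)+s.\tag{M3}
\end{align}
These are families of linear inequalities in $p$. The \emph{defect} of $p$ is $|T-T^2|$, and we put $\alpha_p(x,y)=\ip{T(x-y)}{x-y}$.

For $S\subset\{1,\dots,r\}$, let $\chi_S(x,y)$ be the point that agrees with $x$ on $S$ and with $y$ elsewhere. By Lemma \ref{lem:add} this is a mixer with slack zero, and $\alpha_{\chi_S}=\sum_{a\in S}D_a$. Its operator $P_S$ satisfies $P_S^2=P_S$. Writing $P_a=P_{\{a\}}$, we have $|P_S-\sum_{a\in S}P_a|=0$ and $|P_a|=(\diam M_a)^2$.

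We build new mixers by reversal, $\bar p(x,y)=p(y,x)$, and by composition, $(p*q)(x,y)=\E_{z\sim q(x,y)}\,p(z,y)$. In particular we set
\begin{align*}
p^-=p*p,\qquad p^+=\overline{\bar p*\bar p},\qquad G(p)=(p^-)^+ .
\end{align*}
The next lemma says that all mixers with small slack lie near a cube, and that $G$ pulls them toward its vertices. We prove it in Section \ref{sec:conc}.

\begin{lemma}\label{lem:cube}
Let $p$ have slack $s\in(0,1/3]$.
\begin{enumerate}
\item[(a)] Suppose $\eta\le c\tau^2$ and $s\log^C(1/s)\le\eta^C\gamma$. Then $|T-\sum_at_aP_a|=O(\eta)$ for some $t\in[0,1]^r$. If also the defect is at most $\eta$, then $|T-P_S|=O(\eta)$ for some $S$.
\item[(b)] Let $\delta=|T-P_S|$. Then the defect is $O(\delta+s)$. If $\delta,s\le c\tau^2$, then
$|T_{G(p)}-P_S|=O\big(r(\delta^2/\tau^2+s)\big)$.
\end{enumerate}
\end{lemma}

The algorithm is given $\tau$, $\epsilon$, and a symmetric matrix $\widehat D$ indexed by a finite set $X\subset M$. We assume that $X$ is $\epsilon$-dense in $M$ and that $|\widehat D-D|\le\epsilon$ on $X\times X$. Take $o\in X$. All quantities in the algorithm are computed from $(X,\widehat D)$ in place of $(M,D)$. Let $\mathcal L$ be the polytope of mixers on $X$ with slack $C_0\epsilon$. The absolute constants $C_0$ and $c_1$ are chosen in the proof.
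\begin{enumerate}
\item For each $x,y,u,v\in X$, find $p\in\mathcal L$ maximizing $\alpha_p(x,y)-\alpha_p(u,v)$. Discard it if its defect exceeds $c_1\tau^4$.
\item For each remaining $p$, repeat $\lceil\log_2(1/\epsilon)\rceil$ times: replace $p$ by a $q\in\mathcal L$ minimizing $|T_q-T_{G(p)}|$.
\item Discard every $p$ with $\max\alpha_p<\tau^2/2$, and go through the others in increasing order of $\max\alpha_p$. Output $p$ unless an earlier output $p'$ satisfies $\alpha_{p'}\le\alpha_p+\tau^2/2$ on all of $X\times X$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose $\epsilon\le1/3$ and $\epsilon\log^C(1/\epsilon)\le c\,\tau^C\gamma$. Then the algorithm runs in time polynomial in $|X|$ and $\log(1/\epsilon)$, and it outputs exactly $r$ mixers. They can be labeled $p_1,\dots,p_r$ so that
\begin{align*}
|\alpha_{p_a}(x,y)-D_a(x,y)|\le Cr\epsilon\qquad\text{for all }a\text{ and all }x,y\in X.
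\end{align*}
Moreover, a point $z\in X$ minimizing the computed value of $\|z-p_a(x,y)\|$ is within distance $Cr\epsilon/\tau$ of $\chi_{\{a\}}(x,y)$.
\end{theorem}

\begin{proof}
Let $\pi$ send each point of $M$ to a nearest point of $X$. We extend a mixer on $X$ to $M$ by $p(x,y)=p(\pi x,\pi y)$. This commutes with reversal and composition. We have $\|x-\pi x\|\le2\epsilon$, and replacing $D$ by $\widehat D$ changes the form by at most $2\epsilon$ on elements of $B$ supported in $X$. So the computed slack, defect, values $\alpha_p$ and distances $|T_p-T_q|$ agree with those of the extensions up to $O(\epsilon)$. For the same reason $\pi\circ\chi_S$ belongs to $\mathcal L$ if $C_0$ is large, and its extension has operator within $O(\epsilon)$ of $P_S$.

A mixer that survives Step 1 has true defect at most $2c_1\tau^4$. By Lemma \ref{lem:cube}(a), $\delta=|T-P_S|=O(c_1\tau^4)$ for some $S$. In Step 2 the mixer $\pi\circ\chi_S$ competes in the minimization. By Lemma \ref{lem:cube}(b), one round therefore replaces $\delta$ by at most
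\begin{align*}
2|T_{G(p)}-P_S|+O(\epsilon)=O(\delta^2/\tau^4+r\epsilon).
\end{align*}
For small $c_1$ this is at most $\delta/2+O(r\epsilon)$, and the bound on $\epsilon$ keeps $\delta$ within its initial range. So Step 2 ends with $|T-P_S|=O(r\epsilon)$, for the same $S$.

Next we show that every singleton $S=\{a\}$ occurs. Write $\Delta_b=(\diam M_b)^2$. Choose $x,y$ that differ only in coordinate $a$, with $D_a(x,y)=\Delta_a$. Choose $u,v$ with $u_a=v_a$ and $D_b(u,v)=\Delta_b$ for all $b\ne a$. Let $p$ be the maximizer for $\pi x,\pi y,\pi u,\pi v$. Apply Lemma \ref{lem:cube}(a) with $\eta=c_2\tau^4$, where $c_2$ is much smaller than $c_1$, to obtain $t\in[0,1]^r$. Comparing the objective at $p$ and at $\pi\circ\chi_{\{a\}}$ gives
\begin{align*}
(1-t_a)\Delta_a+\sum_{b\ne a}t_b\Delta_b=O(\eta+\epsilon).
\end{align*}
The left side bounds $|\sum_bt_bP_b-P_a|$, so $|T-P_a|=O(\eta)$. By Lemma \ref{lem:cube}(b) the defect is $O(\eta)$. Hence $p$ survives Step 1, and we may take $S=\{a\}$ for it.

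In Step 3, each candidate has $\alpha_p=\sum_{a\in S}D_a+O(r\epsilon)$ and $\max\alpha_p=\sum_{a\in S}\Delta_a+O(r\epsilon)$. These errors are much smaller than $\tau^2\le\Delta_a$. So the candidates with $S=\emptyset$ are the ones discarded, and a candidate for $\{a\}$ precedes all candidates for larger sets containing $a$. An output for $\{a\}$ blocks a later candidate for $S$ if $a\in S$. It does not block it if $a\notin S$, as the pair $\pi x,\pi y$ above shows. By induction along the list, the outputs consist of one candidate for each singleton.

By (M1), $\|p_a(x,y)-\chi_{\{a\}}(x,y)\|=O(r\epsilon)$. The point $\pi\chi_{\{a\}}(x,y)$ competes with $z$, so $\rho(z,\chi_{\{a\}}(x,y))=O(r\epsilon)$. Thickness converts this to the stated distance.

Finally, the algorithm solves $O(|X|^4\log(1/\epsilon))$ linear programs, each with $O(|X|^3)$ variables and $O(|X|^4)$ constraints. We may round $\widehat D$, and the targets $\ip{T_{G(p)}e}{f}$ in Step 2, to $O(\log(1/\epsilon))$ bits. This adds $O(\epsilon)$ to the errors above and keeps the bit sizes polynomial.
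\end{proof}

We note that the theorem involves no probability distribution on $M$, and that the dimension enters only through $\tau$, $\gamma$ and the size of $X$. Its last claim lets us change one factor of a data point while holding the others fixed.

\section{Concentration of Mixers on the Factors}\label{sec:conc}

We now prove Lemma \ref{lem:cube}. Write $\bar T=I-T$ and $R=T\bar T=T-T^2$. An error $O(s)$ is measured in $\|\cdot\|$ for vectors and in $|\cdot|$ for operators. Unless we say otherwise, all vectors lie in a bounded multiple of $B$, so such an error changes the bilinear form by $O(s)$.

The first lemma lets us compute with mixers as with polynomials in $T$. Part (ii) is an approximate form of the identity that defines $L$-projections in Banach space theory \cite{cunningham,alfsen}.

\begin{lemma}\label{lem:calc}
Let $p$ have slack $s$.
\begin{enumerate}
\item[(i)] For edges $f,f'$, the vector $Tf+\bar Tf'$ is within $2s$ of $B$.
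\item[(ii)] For $L>0$ and $\mu\in LB$, we have $\|T\mu\|+\|\bar T\mu\|\le\|\mu\|+O(Ls)$.
\item[(iii)] The mixers $\bar p$, $p^\pm$, $\bar p*p$ and $G(p)$ have slack $O(s)$. Up to $O(s)$ their operators are $\bar T$, $T\pm R$, $R$ and $2T^2-T^4$, and these approximations may be multiplied.
\end{enumerate}
\end{lemma}
\begin{proof}
If $f=u-u'$ and $f'=v-v'$, then (M1) puts $Tf+\bar Tf'$ within $2s$ of $p(u,v)-p(u',v')$. This is (i). By (M2) and (i),
\begin{align*}
\ip{T\mu}{f}+\ip{\bar T\mu}{f'}=\ip{\mu}{Tf+\bar Tf'}+O(Ls)\le\|\mu\|+O(Ls),
\end{align*}
which gives (ii).

For a fixed polynomial $\phi$, it follows that $\|\phi(T)\mu\|=O(\|\mu\|+s)$, and $\phi(T)$ satisfies (M2) with $O(s)$. If $U=\phi(T)+O(s)$ and $U'=\psi(T)+O(s)$ are operators of mixers, then
\begin{align*}
UU'-\phi(T)\psi(T)=(U-\phi(T))U'+\phi(T)(U'-\psi(T))=O(s).
\end{align*}
So for (iii) it suffices to check one reversal and one composition.

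By (M1), $\bar p(x,y)=y+\bar T(x-y)+O(s)$. Hence $T_{\bar p}=\bar T+O(s)$ and $\bar p$ has slack $O(s)$. Now let $q,q'$ have slack $O(s)$, with operators within $O(s)$ of fixed polynomials in $T$. Then $T_{q*q'}=T_qT_{q'}$, which satisfies (M2) with $O(s)$ by the previous paragraph. Condition (M1) follows from
\begin{align*}
(q*q')(x,y)=y+T_q(q'(x,y)-y)+O(s)=y+T_qT_{q'}(x-y)+O(s).
\end{align*}
For (M3), draw $z\sim q'(x,y)$ and $z'\sim q(z,y)$, use $\rho(x,z')\le\rho(x,z)+\rho(z,z')$, and apply (M3) for $q$ and then for $q'$.
\end{proof}

Call $p$ a \emph{$\sigma$-splitting} if it has slack $\sigma$ and defect at most $\sigma$. Such a mixer is either trivial or exhibits $M$ as an approximate product.

\begin{lemma}\label{lem:split}
For a $\sigma$-splitting, one of the following holds.
\begin{enumerate}
\item[(i)] $|T|=O(\sigma)$ or $|\bar T|=O(\sigma)$.
\item[(ii)] Both $|T|$ and $|\bar T|$ are at least $\tau^2/2-O(\sigma)$, and $\dis(M,Y\times Z)=O(\sigma)$ for some $Y,Z\subset M$ of diameter at least $\tau/2$.
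\end{enumerate}
\end{lemma}
\begin{proof}
Fix $e=x-y$ and draw $z$ from $\nu=p(x,y)$. Apply Lemma \ref{lem:calc}(ii) to $x-z$ and $z-y$, and then use (M3) and the triangle inequality. This gives
\begin{align*}
\E\big[\|T(x-z)\|+\|\bar T(z-y)\|\big]\le\|e\|+O(\sigma)-\|\bar T(x-\nu)+T(\nu-y)\|.
\end{align*}
By (M1), the last vector equals $\bar T^2e+T^2e+O(\sigma)=e-2Re+O(\sigma)=e+O(\sigma)$. So the right side is $O(\sigma)$. Since $z-y-Te=T(z-x)+\bar T(z-y)$, there is a single point $\chi(x,y)$ with
\begin{align*}
\chi(x,y)=y+T(x-y)+O(\sigma).
\end{align*}
We may take $\chi(x,x)=x$.

Let $g_1(x)=\chi(x,o)$ and $g_2(y)=\chi(o,y)$, with images $Y$ and $Z$. For $e=x-x'$ and $f=y-y'$ we have, up to $O(\sigma)$,
\begin{align*}
g_1(x)-g_1(x')=Te,\qquad g_2(y)-g_2(y')=\bar Tf,\qquad \chi(x,y)-\chi(x',y')=Te+\bar Tf.
\end{align*}
Also $\ip{Te}{\bar Tf}=\ip{Re}{f}+O(\sigma)=O(\sigma)$. Therefore
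\begin{align*}
D(\chi(x,y),\chi(x',y'))=D(g_1(x),g_1(x'))+D(g_2(y),g_2(y'))+O(\sigma).
\end{align*}
Pairing $\chi(x,y)$ with $(g_1(x),g_2(y))$ is a correspondence, so $\dis(M,Y\times Z)=O(\sigma)$.

We have $\ip{Te}{f}=\ip{Te}{Tf}+O(\sigma)$, and the vectors $Te$ and $Tf$ are within $O(\sigma)$ of edges of $Y$. So $|T|\le(\diam Y)^2+O(\sigma)$ by \eqref{eq:four}. Thickness gives $\tau\diam Y\le|T|+O(\sigma)$. If $\diam Y<\tau/2$, these combine to $|T|\le|T|/2+O(\sigma)$. Otherwise $|T|\ge\tau^2/2-O(\sigma)$. The same argument applies to $\bar T$ and $Z$.
\end{proof}

We apply this to one factor at a time. The proof uses the convexity of fibers in an $\ell^1$ product, which is also the basis of the exact theory in \cite{tardif}.

\begin{lemma}\label{lem:rigid}
Let $p$ be a $\sigma$-splitting. If $\sigma\le c\gamma$, then $|T-P_S|=O(r\sigma)$ for some $S$. If instead $\sigma\le c\tau^2$ and $|T-P_S|\le\tau^2/4$ for a given $S$, then the same bound holds for this $S$.
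\end{lemma}
\begin{proof}
Let $\iota_a:M_a\to M$ be the inclusion of the fiber through $o$. Define a mixer $q_a$ on $M_a$, with base point $o_a$, by letting $q_a(x,y)$ be the marginal of $p(\iota_ax,\iota_ay)$. Its operator is $T_ae=(T\iota_ae)_a$, and it has slack $\sigma$ by Lemma \ref{lem:add}.

Expand (M3) for the pair $\iota_ax,\iota_ay$ over the factors. Factor $a$ alone contributes at least $\rho(\iota_ax,\iota_ay)$, so $2\sum_{b\ne a}\E\|z_b-o_b\|\le\sigma$. Thus $p(\iota_ax,\iota_ay)$ is within $\sigma/2$ of $\iota_aq_a(x,y)$, and
\begin{align*}
\|T\iota_ae-\iota_aT_ae\|\le\sigma\qquad\text{for all edges }e\text{ of }M_a.
\end{align*}
It follows that $T_a^2e=(T^2\iota_ae)_a+O(\sigma)$, so $q_a$ is an $O(\sigma)$-splitting. For an edge $e$ of $M$, the vector $e-\sum_a\iota_ae_a$ has seminorm zero and lies in $(r+1)B$. By Lemma \ref{lem:calc}(ii),
\begin{align}\label{eq:blocks}
Te=\sum_a\iota_aT_ae_a+O(r\sigma).
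\end{align}

Now apply Lemma \ref{lem:split} to each $q_a$. If $\sigma\le c\gamma$, its second alternative contradicts the definition of the margin. So each $T_a$ is within $O(\sigma)$ of $0$ or $I$, and \eqref{eq:blocks} gives the first claim. Under the other hypothesis, $T_a$ is within $\tau^2/4$ of $I$ for $a\in S$, and of $0$ for $a\notin S$. This again excludes the second alternative. Since $|I|\ge\tau^2$ on $M_a$, it also determines which of $0$ and $I$ occurs.
\end{proof}

It remains to turn a general mixer into splittings. The polynomial $g(t)=2t^2-t^4$ satisfies
\begin{align*}
g(t)-t=-(t-t^2)(1-t-t^2),\qquad g(t)-g(t)^2=(t-t^2)^2(1+t)^2(2-t^2).
\end{align*}
So by Lemma \ref{lem:calc}, if $p$ has slack $s$, then for every edge $e$
\begin{align}\label{eq:G}
\|(T_{G(p)}-T)e\|=O(\|Re\|+s),\qquad \|(T_{G(p)}-T_{G(p)}^2)e\|=O(\|R^2e\|+s).
\end{align}
Iterating $G$ resembles the purification of nearly idempotent matrices \cite{mcweeny}. However, $|\cdot|$ is not submultiplicative, so we need the geometry of $M$ to bound $R^2$.

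\begin{lemma}\label{lem:square}
Let $p$ have slack $s$, and let $e^*$ be an edge joining two points at distance $\diam M$. Then $|R^2|=O(\|Re^*\|+s)$. If $s\le\tau^2$, then also $|R^2|=O(|R|^2/\tau^2+s)$.
\end{lemma}
\begin{proof}
Let $q=\bar p*p$, with operator $U=R+O(s)$. Since $\ip{R^2e}{f}=\ip{Ue}{Uf}+O(s)$, it suffices to bound $\ip{Ue}{Uf}$ for edges $e,f$.

The maximum of the form on $B\times B$ is $\ip{e^*}{e^*}$. By Lemma \ref{lem:calc}(i) for $q$, with either choice of a common sign,
\begin{align*}
\ip{\pm Ue+(I-U)e^*}{\pm Uf+(I-U)e^*}\le\ip{e^*}{e^*}+O(s).
\end{align*}
Averaging over the sign gives the first bound, because
\begin{align*}
\ip{Ue}{Uf}\le2\ip{Ue^*}{e^*}-\ip{Ue^*}{Ue^*}+O(s)\le3\|Ue^*\|+O(s).
\end{align*}

For the second, let $e=x-y$ and draw $z,z'$ independently from $\nu=q(x,y)$. By (M3) and (M1),
\begin{align*}
\tau\,\E\, d(z,y)\le\E\rho(z,y)\le\|x-y\|-\|x-\nu\|+O(s)\le\|\nu-y\|+O(s)\le|R|+O(s).
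\end{align*}
The triangle inequality for $d$ gives $|\ip{z-y}{z'-y}|\le d(z,y)d(z',y)$. Hence
\begin{align*}
|\ip{Ue}{Ue}|\le|\ip{\nu-y}{\nu-y}|+O(s)\le\big(\E\, d(z,y)\big)^2+O(s)=O(|R|^2/\tau^2+s).
\end{align*}
The symmetric form $\ip{U\cdot}{U\cdot}$ is recovered from these diagonal values by the same polarization identity as in \eqref{eq:four}. So the bound holds for all pairs of edges.
\end{proof}

The maps $t\mapsto t^2$ and $t\mapsto2t-t^2$ average to the identity, and applying them at random drives a number in $[0,1]$ to $0$ or $1$. This is Ar{\i}kan's polarization process for the erasure channel \cite{arikan}. We run it on mixers.

\begin{lemma}\label{lem:polar}
There are absolute constants $\lambda<1$ and $\Lambda\ge2$ with the following property. Let $p$ have slack $s$, let $\Lambda^js\le1$, and put $\beta=\lambda^j+(\Lambda^js)^{1/2}$. Then there is a random mixer $q$ with slack $O(\Lambda^js)$ such that
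\begin{align*}
|T-\E T_q|=O(\beta),\qquad \E|T_q-T_q^2|=O(\beta).
\end{align*}
\end{lemma}
\begin{proof}
Fix an edge $e$. For any mixer $p'$ put $v(p')=\|(T_{p'}-T_{p'}^2)e\|$. Let $\mu=Re$, $v=v(p)=\|\mu\|$ and $w=\|R\mu\|$. Lemma \ref{lem:calc}(ii), applied to $\mu$, $T\mu$ and $\bar T\mu$, gives
\begin{align*}
\|T^2\mu\|+2w+\|\bar T^2\mu\|\le v+O(s).
\end{align*}
Since $T^2-T^4=(2T^2+R)R$, we have $v(p^-)\le2\|T^2\mu\|+w+O(s)$. In the same way $v(p^+)\le2\|\bar T^2\mu\|+w+O(s)$. So the average of $v(p^\pm)$ is at most $v-w+O(s)$. Applying this once more, the same bound holds for the average over the four mixers $(p^\pm)^\pm$. One of these is $G(p)$, and $v(G(p))\le C_1w+O(s)$ by \eqref{eq:G}, with $C_1\ge1$.

Let $\kappa=1/(16C_1)$, and consider the average of $\sqrt{v(\cdot)}$ over the four mixers. If $w\ge\kappa v$, it is at most $\sqrt{(1-\kappa)v}+O(\sqrt s)$ by concavity. If $w<\kappa v$, we treat $G(p)$ separately and apply Cauchy--Schwarz to the other three. The average is then at most
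\begin{align*}
\tfrac14\sqrt{C_1\kappa v}+\tfrac14\sqrt{3\cdot4v}+O(\sqrt s)=\Big(\tfrac1{16}+\tfrac{\sqrt3}2\Big)\sqrt v+O(\sqrt s).
\end{align*}
In both cases it is at most $\lambda\sqrt v+O(\sqrt s)$, for an absolute $\lambda<1$.

Set $p^{(0)}=p$ and $p^{(i+1)}=((p^{(i)})^\pm)^\pm$, with independent fair signs. Then $p^{(i)}$ has slack $\Lambda^is$, and iterating the last bound gives $\E\sqrt{v(p^{(j)})}=O(\beta)$. Since $v(\cdot)\le2$, we get $\E v(p^{(j)})=O(\beta)$, uniformly in $e$. By Lemma \ref{lem:calc}(iii) we also have $|T-\E T_{p^{(j)}}|=O(\Lambda^js)$.

Take $q=G(p^{(j)})$. The first half of \eqref{eq:G}, applied to each edge separately, gives $|T-\E T_q|=O(\beta)$. The second half and the first bound of Lemma \ref{lem:square} control the whole defect of $q$ by $v(p^{(j)})$ for the single edge $e^*$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
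By \eqref{eq:G} and Lemma \ref{lem:square}, there is an absolute $K\ge2$ such that the following holds. If a mixer has slack $s\le\tau^2$ and defect $\theta$, then applying $G$ moves its operator by $O(\theta+s)$, and the result has
\begin{align}\label{eq:step}
\text{slack }Ks\qquad\text{and defect at most }K(\theta^2/\tau^2+s).
\end{align}

For (b), the identity $T^2-T=T(T-P_S)+(T-P_S)P_S+(P_S-T)$ shows that the defect is $O(\delta+s)$. By \eqref{eq:step}, $G(p)$ is an $O(\delta^2/\tau^2+s)$-splitting. Its operator is within $O(\delta+s)\le\tau^2/4$ of $P_S$, so the second part of Lemma \ref{lem:rigid} applies.

For (a), suppose first that the defect is at most $\eta$. Put $\ell=\lceil\log_2\log_2(2/s)\rceil$ and $\sigma=K^\ell s$. Then $\sigma/s$ is bounded by a constant times a fixed power of $\log(1/s)$, and all we need from the hypothesis on $s$ is
\begin{align}\label{eq:need}
\sigma\le c\eta^2\gamma .
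\end{align}
Let $\theta_i$ be the defect after $i$ applications of $G$. Since $4K\eta\le\tau^2$ and $8\sigma\le\tau^2$, induction with \eqref{eq:step} gives
\begin{align*}
\theta_i\le\eta\,2^{1-2^i}+2K^is\qquad\text{for }0\le i\le\ell.
\end{align*}
After $\ell$ steps we have an $O(\sigma)$-splitting, and the operator has moved by $O(\eta+\sigma)$ in total. By Lemma \ref{lem:rigid}, $|T-P_S|=O(\eta+r\sigma)$ for some $S$. This is $O(\eta)$, because $r\le1/\eta$.

For a general $p$, apply Lemma \ref{lem:polar} with the least $j$ such that $\lambda^j\le\eta^2$. Then $\Lambda^j\le\eta^{-O(1)}$. If $C$ in the hypothesis is large, then $\beta\le2\eta^2$ and the slack of $q$ satisfies \eqref{eq:need}. By Markov's inequality, $q$ has defect at most $\eta$ except with probability $O(\eta)$. When it does, $T_q$ is within $O(\eta)$ of some $P_S$. When it does not, we set $S=\emptyset$ and use $|T_q|\le1$. Taking expectations gives $|T-\sum_at_aP_a|=O(\eta)$, where $t_a$ is the probability that $a\in S$.
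\end{proof}

\section{Examples and Sampling Rates}\label{sec:examples}

\subsection{Sampled submanifolds}

Let $M\subset\R^N$ be a connected closed $m$-dimensional $C^k$ submanifold, $k\ge2$, with reach at least $\tau$. We give it the geodesic distance and assume $\diam M\le1$. We also assume that each $x\in M$ has a chart that writes a part of $M$ as a graph over the ball of radius $\tau/4$ in the tangent space. The graph should contain all points of $M$ within Euclidean distance $\tau/4$ of $x$, and its derivatives up to order $k$ should be bounded by $L$. In this section, constants other than the exponent $C$ may depend on $m,N,k,\tau,L$. A sample is \emph{$h$-dense} if every point of $M$ is within Euclidean distance $h$ of it.

\begin{theorem}\label{thm:manifold}
Suppose we are given an $h$-dense sample of $n$ points of $M$, where $h\le1/3$ and $h^k\log^C(1/h)\le c\gamma$. For fixed $m,N,k,\tau,L$, an algorithm running in time polynomial in $n$ finds $r$, and finds every $D_a$ at all pairs of sample points with error $O(h^k)$, up to relabeling.
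\end{theorem}

The proof prepares the input for Theorem \ref{thm:main} by known methods, namely local polynomial fitting \cite{aamari} and shortest paths in a neighborhood graph \cite{isomap}. Geodesic distances are estimated to this order in \cite{ariascastro} for $k=2$, and in \cite{abl} for random samples. We include the argument because we need it for arbitrary dense samples.

We use the following facts about reach. The injectivity radius is at least $\pi\tau$, and unit speed geodesics have acceleration at most $1/\tau$ \cite[Proposition A.1]{reach}. Within distance $t<\tau$ of $M$, the nearest point projection $\Pi$ is $\tau/(\tau-t)$-Lipschitz, and a chord of length $\ell\le\tau$ stays within $\ell^2/(4\tau)$ of $M$; both follow from \cite[Theorem 4.8]{federer}. In particular $M$ is $\tau$-thick.

\begin{proof}
We first fill in the sample. Move a sample point to the origin. Find an $m$-plane $E$ and a polynomial map $Q:E\to E^\perp$, with bounded coefficients and only terms of degrees $2,\dots,k-1$, such that
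\begin{align*}
|y_{E^\perp}-Q(y_E)|=O(h^k)\qquad\text{for all sample points with }|y|\le8k^2h.
\end{align*}
The tangent plane and the Taylor polynomial qualify. So a search over a grid of mesh $h^k$ succeeds, and it takes polynomial time because $n\ge ch^{-m}$.

Let $\psi$ be the chart at the origin, and put $F(v)=\psi(v)_{E^\perp}-Q(\psi(v)_E)$. On the ball $|v|\le4k^2h$, the function $F$ is within $O(h^k)$ of its Taylor polynomial $F_0$ of degree less than $k$. It is also $O(h^k)$ at the coordinates of the sample points, which are $2h$-dense in this ball. By the Markov inequality on a ball \cite{kellogg}, the gradient of each component of $F_0$ is at most $1/(4h)$ times its maximum modulus. So this maximum is at most twice the maximum over the sample coordinates.

It follows that $F=O(h^k)$ on the ball and that $\nabla F(0)=O(h^{k-1})$. The latter says that $E$ makes an angle $O(h)$ with the tangent plane. Hence $v\mapsto\psi(v)_E$ has derivative within $O(h)$ of an isometry, and its image covers the ball of radius $2h$ in $E$. So the patch $\{w+Q(w):|w|\le2h\}$ lies within $O(h^k)$ of $M$, and every point of $M$ within $h$ of the origin lies within $O(h^k)$ of the patch. Let $\widehat X$ consist of the sample together with an $h^k$-net of each patch. It has polynomial size, and its Hausdorff distance to $M$ is at most a known number $\epsilon$ of order $h^k$.

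Next, join points of $\widehat X$ at distance at most $t=\sqrt{\epsilon\tau}$, and let $\widehat d$ be the length of the shortest path. Every segment of this graph stays within $2\epsilon$ of $M$. Projecting a path therefore gives $d(\Pi x,\Pi y)\le(1+O(\epsilon))\widehat d(x,y)$.

For the reverse inequality let $\ell=d(\Pi x,\Pi y)$. If $\ell\le t/2$, a single segment gives $\widehat d(x,y)\le\ell+2\epsilon$. Otherwise, cut a minimizing geodesic at points $y_i$ into arcs of a common length $b\in[t/4,t/2]$. Choose $y_i+\xi_i\in\widehat X$ with $|\xi_i|\le\epsilon$, starting at $x$ and ending at $y$. The chords $v_i=y_{i+1}-y_i$ satisfy $|v_i|\le b$ and $|v_{i+1}-v_i|\le b^2/\tau$. Using $\sqrt A\le(b+A/b)/2$ and then summing by parts,
\begin{align*}
\widehat d(x,y)\le\sum_i\Big(b+\frac{v_i\cdot(\xi_{i+1}-\xi_i)}{b}+\frac{2\epsilon^2}{b}\Big)\le\ell+2\epsilon+\frac{\epsilon\ell}{\tau}+\frac{2\epsilon^2\ell}{b^2}=\ell+O(\epsilon).
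\end{align*}

The set $X=\Pi\widehat X$ is $O(\epsilon)$-dense in $M$. After an arbitrarily small perturbation of the added points we may assume that the projections are distinct. Theorem \ref{thm:main} now applies with $\widehat D=\widehat d^{\,2}$.
\end{proof}

Suppose the $n$ points are drawn independently from any density on $M$ that is bounded below. A union bound over a net shows that they are $h$-dense with $h=O((\log n/n)^{1/m})$, with probability at least $1-1/n$. So for large $n$ the factors are recovered with error
\begin{align*}
O\big((\log n/n)^{k/m}\big),
\end{align*}
where the constant also depends on the lower bound for the density. The density need not be smooth, and it need not be a product.

\subsection{A circle with hidden ripples}

The order $h^k$ in Theorem \ref{thm:manifold} cannot be improved when $m\ge2$ and $N\ge m+2$. Let $\Gamma\subset\R^2$ be a circle and $\Sigma\subset\R^m$ a sphere, both of radius $1/10$. With $J=\lceil1/h\rceil$ and a small constant $b>0$, let $\Gamma'$ be the curve with polar radius
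\begin{align*}
\tfrac1{10}\big(1+bh^k(1-\cos J\theta)\big).
\end{align*}
The perturbation has derivatives $O(b)$ up to order $k$. So $\Gamma\times\Sigma$ and $\Gamma'\times\Sigma$ satisfy our assumptions with $\tau=1/20$ and a fixed $L$. Intrinsically $\Gamma'$ is a circle of nearly the same length as $\Gamma$, so both margins are bounded below.

The two curves share $J$ points, which are equally spaced along each. The product of these points with an $h/2$-net of $\Sigma$ is an $h$-dense sample of both manifolds. But $\Gamma'$ is longer than $\Gamma$ by a factor of at least $1+bh^k$. Take two sample points that agree in $\Sigma$ and are nearly opposite on the curve. Their squared factor distances are $(u,0)$ in one manifold and $(u',0)$ in the other, with $u'-u\ge ch^k$. Every estimator therefore has error at least $ch^k/2$ on one of the two.

\subsection{A nearly square rhombus}

The noise level in Theorem \ref{thm:main} cannot be raised to the margin. Let $M$ be the four vertices of a planar rhombus with squared sides $1/4$ and squared diagonals $1/2\pm t$, for small $t>0$. This space is irreducible and $1/2$-thick.

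Suppose that $\dis(M,Y\times Z)<t$, where $Y$ and $Z$ have diameter at least $1/4$. Then $Y\times Z$ contains a rectangle with sides at least $1/5$. Its corners must correspond to the four distinct points of $M$, and its two equal diagonals to the two diagonals of $M$. The squares of the latter differ by $2t$, which is a contradiction. So $\gamma\ge t$.

Yet for $\epsilon=t$, the squared distances of the square with side $1/2$ are valid input both for $M$ and for the square, which has two factors. So no algorithm can determine $r$ under the condition $\epsilon\le\gamma$ alone. For fixed $\tau$, the condition of Theorem \ref{thm:main} is sharp up to a constant and the logarithmic factor.

\section{Conclusions}

We have shown that linear programming recovers the factors of a product manifold from a finite sample, to the same order of accuracy as the geodesic distances themselves. Some questions remain. Our lower bound concerns the worst $h$-dense sample, and we have not shown that the rate for independent samples is minimax. The linear programs have polynomial size but are large, and we have not tested them numerically. It would also be useful to know whether the logarithmic factor in the margin condition can be removed.

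\end{document}
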